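# A Short Proof of the Bounds for Distributed Gaussian Signal Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ users observes one sample from a $d$-dimensional Gaussian with identity covariance and sends $\ell$ bits to a server. The server must decide whether the mean is zero or has norm at least $\varepsilon\le 1$. Acharya, Canonne and Tyagi (2020) gave protocols for this task and proved a public-coin lower bound that is tight for constant $\ell$. We give a one-page proof of their lower bound, in the stronger form $n=\Omega(d/(\sqrt{\ell}\,\varepsilon^2))$ that they conjectured. This form was previously obtained from a Brascamp–Lieb type inequality. Our proof uses the chain rule, the ordinary data processing inequality, and the fact that a Gaussian is a sum of independent Gaussians. We also give short, self-contained proofs of their upper bounds.

**Keywords:** distributed testing, Gaussian mean testing, communication constraints, mutual information, simple proofs

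## 1. Introduction

In *distributed Gaussian mean testing*, users $1,\dots,n$ hold independent samples $X_1,\dots,X_n$ from $\mathcal G(\mu,\mathbb I_d)$, the Gaussian with unknown mean $\mu\in\mathbb R^d$ and identity covariance. User $t$ computes an $\ell$-bit message $Y_t$ from $X_t$. A server reads the messages, and should accept if $\mu=0$ and reject if $\|\mu\|_2\ge\varepsilon$. In a *private-coin* protocol the users randomize independently. In a *public-coin* protocol all parties also see a random seed that is independent of the samples. Unless stated otherwise, $\varepsilon\in(0,1]$ and the error probability must be at most $1/10$ under each hypothesis.

Acharya, Canonne and Tyagi (2020) proved three theorems on the number of users needed. Two are upper bounds. The third, their Theorem 4, is their main technical result: for $1\le\ell\le\sqrt d/\varepsilon^2$, public-coin protocols need

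$$n=\Omega\left(\min\left(\frac{d}{\ell\varepsilon^2},\frac{d}{\ell^2\varepsilon^4}\right)\right).\tag{1}$$

The purpose of this paper is to give a simple proof of (1).

**Our results.** We prove all three theorems. The upper bounds are unchanged.

**Theorem 1 (Private-Coin Upper Bound)** *If $1\le\ell\le d$, then $O\big(\min\big(\frac{d^{3/2}}{\ell\varepsilon^2},\frac d{\varepsilon^4}\big)\big)$ users suffice with private coins.*

**Theorem 2 (Public-Coin Upper Bound)** *If $1\le\ell\le d$, then $O\big(\frac{d}{\sqrt\ell\,\varepsilon^2}\big)$ users suffice with public coins.*

For the lower bound, the simple argument gives more than (1).

**Theorem 3 (Public-Coin Lower Bound)** *Let $d,\ell\ge1$ and $\varepsilon>0$. Every public-coin protocol with error probability at most $1/3$ has*

$$n=\Omega\left(\min\left(\frac{d}{\sqrt\ell\,\varepsilon^2},\frac d{\varepsilon^4}\right)\right).$$

*In particular, $n=\Omega\big(d/(\sqrt\ell\,\varepsilon^2)\big)$ when $\varepsilon\le1$.*

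Since $\sqrt\ell\le\ell$, Theorem 3 implies (1), with no restriction on $\ell$. It also matches Theorem 2 for every $\ell\le d$, which is the public-coin half of Conjecture 3 of Acharya et al. (2020). The whole proof of Theorem 3 is in Sections 2 and 4.2.

**Related work.** Acharya et al. (2020) prove (1) by expanding a chi-square quantity in an infinite series. They control its first term by a change of measure, and the remaining terms by level-$k$ inequalities and moment estimates.

Szabó, Vuursteen and van Zanten (2022) treat $\ell=1$ by decomposing a mutual information over the users and applying two strong data processing inequalities. Their argument is the closest to ours. Braverman et al. (2016) had earlier used inequalities of this kind for distributed Gaussian detection and estimation.

The rate in Theorem 3 is due to Szabó, Vuursteen and van Zanten (2023), who also give the private-coin lower bound. They use a Gaussian prior, as we do. They note that the earlier mutual information and Taylor expansion methods do not give tight bounds for many bits, and they develop a Brascamp–Lieb type inequality instead. The recent paper of Canonne and Nimitt (2026) cites their work for tightness, and we know of no other proof.

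Our Lemma 7 is not a new inequality. It is a case of the Gaussian strong data processing inequality (Erkip and Cover, 1998), which Hadar et al. (2019) use to bound the communication needed to estimate a correlation. We prove the case we need in a few lines. The idea of working with sums of i.i.d. variables comes from Dembo, Kagan and Shepp (2001) and Kamath and Nair (2015). The superadditivity step is the usual one in direct-sum arguments (e.g., Garg, Ma and Nguyen, 2014).

The step that we believe is new is the choice of where to apply this inequality: to one user's sample and *its prediction from the earlier users' samples*.

## 2. Preliminaries

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $D$ for Kullback–Leibler divergence. Beyond their definitions, we use the chain rule, the data processing inequality, and Pinsker's inequality $D\ge2\,\mathrm{TV}^2$. An *$\ell$-bit channel* is a map $\mathbb R^d\to\{-1,1\}^\ell$ that may use its own independent coins. We abbreviate $(Y_1,\dots,Y_{t-1})$ as $Y_{<t}$.

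**A fact from probability.** A Gaussian vector is rarely short.

**Lemma 4** *If $G\sim\mathcal G(0,\mathbb I_k)$ and $0<u\le1/e$, then $\Pr[\|G\|_2^2\le uk]\le\sqrt{eu}$.*

**Proof** By Markov's inequality, the probability is at most
$$e^{k/2}\,\mathbb E\, e^{-\|G\|_2^2/(2u)}=e^{k/2}(1+1/u)^{-k/2}\le(eu)^{k/2}\le\sqrt{eu}.\qquad\blacksquare$$

### 2.1. Lower bound framework

We use the standard comparison of the null hypothesis with a mixture. Fix an $\ell$-bit channel for each user. Let $P$ be the law of $(Y_1,\dots,Y_n)$ when $\mu=0$. Let $Q$ be its law when the common mean $\mu$ is drawn from $\mathcal G(0,\sigma^2\mathbb I_d)$.

**Lemma 5** *Let $\sigma^2=44\varepsilon^2/d$. If a public-coin protocol with $n$ users has error probability at most $1/3$, then $D(Q\|P)\ge1/18$ for some choice of channels.*

**Proof** By Lemma 4, the random mean has $\|\mu\|_2\ge\varepsilon$ with probability at least $1-\sqrt{e/44}>3/4$. So the server rejects with probability at least $\frac34\cdot\frac23=\frac12$ when $\mu$ is random, and at most $\frac13$ when $\mu=0$. For some value of the seed the gap is still at least $\frac16$. This value fixes the channels, and Pinsker's inequality gives $D(Q\|P)\ge2(1/6)^2$. ∎

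## 3. Upper Bounds

The protocol designs follow Acharya et al. (2020): users send signs, or one bit about the norm, or signs after a shared rotation. We replace their call to an external tester by a variance computation. We also choose the norm bit so that its mean has an elementary closed form.

### 3.1. Private-Coin Upper Bounds

Theorem 1 follows by running the better of the next two protocols.

#### 3.1.1. The bound $O(d^{3/2}/(\ell\varepsilon^2))$ from signs

We apply to signs the split-sample statistic of Diakonikolas, Kane and Pensia (2023).

**Lemma 6** *Let $\theta\in\mathbb R^k$, $\delta\in(0,1]$ and $m=\lceil1000\sqrt k/\delta^2\rceil$. Suppose that for each $j\le k$ the server receives the signs of $2m$ samples from $\mathcal G(\theta_j,1)$, and that all samples are independent. Then it can distinguish $\theta=0$ from $\|\theta\|_2\ge\delta$ with error probability at most $1/20$.*

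**Proof** A sign in coordinate $j$ has mean $\nu_j=2\Phi(\theta_j)-1$, where $\Phi$ is the standard normal distribution function. If $\theta=0$, then $\nu=0$. The odd function $2\Phi-1$ is increasing and concave on $[0,\infty)$ and exceeds $1/2$ at $1$, so $|\nu_j|\ge\frac12\min(|\theta_j|,1)$. Hence $\|\theta\|_2\ge\delta$ implies $\|\nu\|_2^2\ge r:=\delta^2/4$.

Let $U,V\in\mathbb R^k$ be the averages of the first $m$ and the last $m$ signs in each coordinate, and let $T=\langle U,V\rangle$. By independence, $\mathbb ET=\|\nu\|_2^2$ and

$$\operatorname{Var}T\le\sum_{j=1}^k\Big(\big(\nu_j^2+\tfrac1m\big)^2-\nu_j^4\Big)=\frac{2\|\nu\|_2^2}{m}+\frac k{m^2}.$$

The server rejects if $T>r/2$. By Chebyshev's inequality, its error probability under either hypothesis is at most $8/(mr)+4k/(mr)^2$. This is below $1/20$ because $mr\ge250\sqrt k$. ∎

Split the coordinates into $\lceil d/\ell\rceil$ blocks of size at most $\ell$. Assign $2m$ users to each block, and let them send the signs of their coordinates in that block. Lemma 6, with $k=d$, $\theta=\mu$ and $\delta=\varepsilon$, shows that $2m\lceil d/\ell\rceil=O(d^{3/2}/(\ell\varepsilon^2))$ users suffice.

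#### 3.1.2. The bound $O(d/\varepsilon^4)$ from norms

Let $X\sim\mathcal G(\mu,\mathbb I_d)$ and $\lambda=\|\mu\|_2^2$. A Gaussian integral in each coordinate gives

$$w(\lambda):=\mathbb E\,e^{i\|X\|_2^2/\sqrt d}=\Big(1-\frac{2i}{\sqrt d}\Big)^{-d/2}e^{z\lambda},\qquad z:=\frac{i}{\sqrt d-2i}.$$

Here $|w(0)|=(1+4/d)^{-d/4}\ge1/e$, while $|z|=1/\sqrt{d+4}\le1/2$ and $\operatorname{Re}z=-2|z|^2$. Suppose that $\lambda\ge\varepsilon^2$.

- If $|z|\lambda\le1$, the exponential series gives $|e^{z\lambda}-1|\ge(3-e)|z|\lambda\ge|z|\varepsilon^2/4$.
- If $|z|\lambda>1$, then $|e^{z\lambda}-1|\ge1-|e^{z\lambda}|\ge1-e^{-2|z|}\ge|z|$.

In both cases $|w(\lambda)-w(0)|\ge\Delta:=\varepsilon^2/(4e\sqrt{d+4})$.

Let $m$ users each send a random sign with conditional mean $\cos(\|X_t\|_2^2/\sqrt d)$, and let $m$ others do the same with the sine. The two averages are the real and imaginary parts of an estimate $\hat w$ with $\mathbb E|\hat w-w(\lambda)|^2\le2/m$. The server rejects if $|\hat w-w(0)|\ge\Delta/2$. It errs only if $|\hat w-w(\lambda)|\ge\Delta/2$, which has probability at most $8/(m\Delta^2)$. Taking $m=\lceil80/\Delta^2\rceil=O(d/\varepsilon^4)$ completes the proof of Theorem 1. ∎

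### 3.2. Public-Coin Upper Bound

**Proof of Theorem 2** The seed is a uniformly random orthogonal matrix $R$. User $t$ sends the signs of the first $\ell$ coordinates of $RX_t$. Given $R$, these coordinates have law $\mathcal G(\theta,\mathbb I_\ell)$, where $\theta$ consists of the first $\ell$ coordinates of $R\mu$. If $\mu=0$, then $\theta=0$.

Suppose that $\|\mu\|_2\ge\varepsilon$. The vector $R\mu$ has the law of $\|\mu\|_2\,G/\|G\|_2$ with $G\sim\mathcal G(0,\mathbb I_d)$. The events $\|G\|_2^2\ge40d$ and $G_1^2+\dots+G_\ell^2\le\ell/5000$ each have probability at most $1/40$, by Markov's inequality and Lemma 4 respectively. So with probability at least $19/20$,

$$\|\theta\|_2^2\ge\delta^2:=\frac{\varepsilon^2\ell}{2\cdot10^5\,d}.$$

Lemma 6 with $k=\ell$ now gives total error probability at most $1/10$ with $O(\sqrt\ell/\delta^2)=O(d/(\sqrt\ell\,\varepsilon^2))$ users. ∎

## 4. Lower Bound

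### 4.1. The idea

This subsection is motivation and is not used in the proof.

The server can tell $Q$ from $P$ in two ways. The law of a single message changes, and the messages become dependent. The first effect is small even without compression. The second is measured by $\sum_t I(Y_t;Y_{<t})$.

One could bound $I(Y_t;Y_{<t})$ by $I(Y_t;\mu)$, which can be of order $\sigma^2\ell$. That route gives only $n=\Omega(d/(\ell\varepsilon^2))$, because it treats the earlier users as if they knew $\mu$. We give them just their own uncompressed samples. The part of $X_t$ that they can then predict is a Gaussian of variance at most $(t-1)\sigma^4$ per coordinate.

A message cannot say much about so small a summand. The sample $X_t$ can be written with many independent summands of that size, and by symmetry the $\ell$ bits are equally informative about each of them.

### 4.2. The proof

**Lemma 7 (Splitting)** *Let $A\sim\mathcal G(0,a\mathbb I_d)$ and $N\sim\mathcal G(0,b\mathbb I_d)$ be independent, with $a>0$ and $b\ge1$. If $Y$ is the output of an $\ell$-bit channel on input $A+N$, then $I(A;Y)\le a\ell$.*

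**Proof** Let $k=\lceil1/a\rceil$ and $A_1=A$. Since $(k-1)a<1\le b$, we may realize the input as

$$A+N=A_1+A_2+\dots+A_k+B,$$

where the summands are independent, each $A_j$ has the law of $A$, and $B\sim\mathcal G(0,(b-(k-1)a)\mathbb I_d)$. By symmetry, all the pairs $(A_j,Y)$ have the same law. By independence, $I(A_j;Y)\le I(A_j;Y,A_{<j})=I(A_j;Y\mid A_{<j})$. The chain rule then gives

$$k\,I(A;Y)\le\sum_{j=1}^kI(A_j;Y\mid A_{<j})=I(A_1,\dots,A_k;Y)\le H(Y)\le\ell .$$

The claim follows since $1/k\le a$. ∎

**Lemma 8** *For all $\ell$-bit channels and all $\sigma>0$,*

$$D(Q\|P)\le\frac{nd\sigma^4}{4}+\frac{n^2\ell\sigma^4}{2}.$$

**Proof** All mutual informations are computed with $\mu\sim\mathcal G(0,\sigma^2\mathbb I_d)$. Let $P_t$ and $Q_t$ be the laws of $Y_t$ under $P$ and $Q$. Since $P$ is a product measure, the chain rule gives

$$D(Q\|P)=\sum_{t=1}^n\mathbb E_Q\log\frac{Q(Y_t\mid Y_{<t})}{P_t(Y_t)}=\sum_{t=1}^nD(Q_t\|P_t)+\sum_{t=2}^nI(Y_t;Y_{<t}).\tag{2}$$

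For the first sum, data processing gives

$$D(Q_t\|P_t)\le D\big(\mathcal G(0,(1+\sigma^2)\mathbb I_d)\,\big\|\,\mathcal G(0,\mathbb I_d)\big)=\frac d2\big(\sigma^2-\log(1+\sigma^2)\big)\le\frac{d\sigma^4}4.\tag{3}$$

For the second sum, fix $t\ge2$ and put

$$S=X_1+\dots+X_{t-1},\qquad v=1+(t-1)\sigma^2,\qquad A=\frac{\sigma^2}{v}S,\qquad N=X_t-A.$$

These vectors and the samples are centered, jointly Gaussian, and i.i.d. across the $d$ coordinates. In each coordinate, $\operatorname{Cov}(X_t,X_s)=\sigma^2$ and $\operatorname{Cov}(S,X_s)=v$ for $s<t$. Therefore:

- $N$ is uncorrelated with $X_{<t}$, and so it is independent of $(A,Y_{<t})$.
- Each coordinate of $A$ has variance $a=(t-1)\sigma^4/v\le(t-1)\sigma^4$.
- Each coordinate of $N$ has variance at least $1$, because $N$ is the sum of the standard Gaussian $X_t-\mu$ and the independent vector $\mu-A$.

The message $Y_t$ is computed from $A+N$ with fresh coins, so the first item shows that $Y_{<t}\to A\to Y_t$ is a Markov chain. By data processing and Lemma 7,

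$$I(Y_t;Y_{<t})\le I(Y_t;A)\le(t-1)\sigma^4\ell.\tag{4}$$

Substituting (3) and (4) into (2) proves the lemma. ∎

**Proof of Theorem 3** Take $\sigma^2=44\varepsilon^2/d$. By Lemmas 5 and 8, one of $nd\sigma^4/4$ and $n^2\ell\sigma^4/2$ is at least $1/36$. Hence

$$n\ge\min\left(\frac{1}{\sqrt{18\ell}\,\sigma^2},\frac1{9d\sigma^4}\right)\ge\min\left(\frac{d}{187\sqrt\ell\,\varepsilon^2},\frac{d}{17424\,\varepsilon^4}\right).$$

If $\varepsilon\le1$, then $d/\varepsilon^4\ge d/(\sqrt\ell\,\varepsilon^2)$, which gives the last claim. ∎

## 5. Connections and Open Questions

**Several samples per user.** If each user holds $m$ samples, their average is a sufficient statistic, so the problem is the one-sample problem with $\varepsilon$ replaced by $\sqrt m\,\varepsilon$. Theorem 3 allows every $\varepsilon>0$. For $\ell\le d$ and error probability $1/3$, it therefore recovers the public-coin rate in Theorem 3.1 of Szabó et al. (2023), in both of its regimes.

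**Unequal budgets.** Canonne and Nimitt (2026) give protocols in which user $t$ sends $\ell_t\ge1$ bits. Our proof applies to this model too. Order the users so that $\ell_1\ge\dots\ge\ell_n$, and use $\ell_t$ in (4). This gives the necessary condition

$$nd+\sum_{s<t}\min(\ell_s,\ell_t)=\Omega(d^2/\varepsilon^4).$$

**Private coins.** We have not reproved the private-coin lower bound that Acharya et al. (2020) conjectured; for that, see Szabó et al. (2023). Inequality (4) uses the compression of user $t$ alone, whereas a matching lower bound for Theorem 1 appears to need the compression of the earlier users as well. It would be interesting to find an equally short argument that uses both.
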